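# THE METHOD OF SIEVES WITHOUT RECURRENCE: GAUSSIAN BOUNDS FOR THE LIKELIHOOD OF A ONE-DIMENSIONAL DIFFUSION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The drift of a one-dimensional diffusion can be estimated by maximizing the likelihood over a class of functions that grows with the data. Geman [8] proved that this is consistent on a bounded interval, for a particular sieve, when the drift is Lipschitz and the process is recurrent. Kernel estimators have since been given rates under recurrence (Loukianova and Loukianov [12]). Without recurrence there are results for the drift at a single point (Spokoiny [18]) and for a single parameter (Mishura [13]).

Geman observed that the general theory of sieves for independent observations (Geman and Hwang [9]) does not apply to his estimator. Here we supply a general theory for one-dimensional, time-homogeneous diffusions. Its basic inequalities

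(1) hold for an *arbitrary* countable class of candidate drifts,

(2) hold at finite times, with *universal* constants, whether the process is recurrent or not.

Consider

$$dx_t=g(x_t)\,dt+\sigma\,dw_t,\qquad x_0\text{ constant}. \tag{1.1}$$

The log likelihood of a candidate drift $f$ is $\sigma^{-2}\{\int_0^t f(x_s)dx_s-\frac12\int_0^t f(x_s)^2ds\}$. Up to a term free of $f$, it equals

$$\frac{M_t(f)}{\sigma}-\frac{\|f-g\|_t^2}{2\sigma^2},\qquad\text{where}\quad M_t(f)=\int_0^t f(x_s)\,dw_s,\quad \|f\|_t^2=\int_0^t f(x_s)^2ds. \tag{1.2}$$

The analysis of a sieve $S$ therefore turns on the size of $M_t(S)=\sup_{f\in S}|M_t(f)|$. If the noise were independent of the path, we would have a Gaussian regression with fixed design, and that size would be the Gaussian width

$$G_t(S)=\mathsf E'\sup_{f\in S}\Big|\int_0^t f(x_s)\,dw'_s\Big|. \tag{1.3}$$

Here $w'$ is an independent Brownian motion, and $\mathsf E'$ averages over $w'$ only. The width can be computed from the observed path by simulation.

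In (1.1), however, the noise determines the path. We show that this costs only a universal constant. The supremum $M_t(S)$ obeys a Gaussian deviation bound in terms of $G_t(S)$ (Theorem 1). At every stopping time, its running maximum and $G_t(S)$ have equivalent moments (Theorem 2). For classes with a finite uniform entropy integral there is also a local bound (Theorem 3), which yields the entropy rates of fixed design regression (van de Geer [7]) with no logarithmic loss.

The closest earlier results on general classes are those of Nishiyama [15] and of van der Vaart and van Zanten [19]. Nishiyama's maximal inequality requires a nonrandom metric that dominates $\|\cdot\|_t$ up to a controlled factor. Van der Vaart and van Zanten characterize the Donsker classes of a diffusion with finite speed measure by a Gaussian condition. Theorem 2 is a finite-time counterpart of their limit theorem, with no condition on the speed measure. For Brownian motion and the indicators of half-lines, it gives the upper bound of Barlow and Yor [1] for the maximal local time.

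Nothing of this kind holds for general adapted designs. There, ordinary entropy must be replaced by a sequential entropy which can be far larger (Rakhlin, Sridharan and Tewari [16]; see also [3]). For Banach space valued stochastic integrals, the moment equivalence of Theorem 2 holds for all adapted integrands only in UMD spaces (Garling [6], van Neerven, Veraar and Weis [14]). Theorem 2 says that when the integrand is a function of a one-dimensional diffusion, no condition on the geometry of the space is needed.

Errors will be measured in the norm $\|\cdot\|_t$, that is, where the path has been. This is why recurrence can be dropped. Consistency on a fixed bounded interval still requires it, as explained in [8].

## 2. STATEMENT OF MAIN RESULTS

There is one assumption on (1.1):

**A1.** $\sigma>0$, and $g$ is locally square integrable.

The solution then exists and is unique in law up to a possible explosion. All times and stopping times are taken before the explosion.

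A *class* is a nonrandom countable set of locally square integrable functions. Countability serves to make the suprema well defined. Write $R_t(S)=\sup_{f\in S}\|f\|_t$. The letters $c,C,C_1$ denote positive universal constants, and $C_p$ depends only on $p$.

**Theorem 1.** *Assume* A1. *For every class $S$ and all $\gamma,\rho,u>0$,*

$$\mathsf P\big(\text{for some }t:\ G_t(S)\le\gamma,\ \ R_t(S)\le\rho,\ \ M_t(S)>14\gamma+127\rho\sqrt u\,\big)\le 3e^{-u}.$$

**Theorem 2.** *Assume* A1. *For every class $S$, every stopping time $\tau$ and every $p>0$,*

$$C_p^{-1}\,\mathsf E\,G_\tau(S)^p\ \le\ \mathsf E\sup_{t\le\tau}M_t(S)^p\ \le\ C_p\,\mathsf E\,G_\tau(S)^p .$$

For the local bound, suppose that $|f|\le F$ for all $f\in S$, with $F$ locally square integrable. Let $N(s,\nu)$ be the largest number of members of $S$ whose mutual distances in $L_2(\nu)$ exceed $s$. Define

$$H_n(s)=\sup\Big\{\log N(s,\nu):\int F^2d\nu\le n\Big\},\qquad D_n(r)=\int_0^r\sqrt{1+H_n(s)}\,ds .$$

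**Theorem 3.** *Assume* A1. *For all $n,r>0$ and $p\ge1$,*

$$\mathsf E\sup\big\{|M_t(f)|^p:\ f\in S,\ t\ge0,\ \|F\|_t^2\le n,\ \|f\|_t\le r\big\}\le C_p\,D_n(r)^p .$$

(The supremum of an empty set is zero.)

Now turn to estimation. Call $\hat g\in S$ an *estimator from $S$ at time $t$* if its log likelihood is within 1 of the supremum over $S$.

**Corollary 1.** *Assume* A1. *Let $S_1,S_2,\dots$ be classes and let $u\ge1$. With probability at least $1-3e^{-u}$, for all $t$, all $k$ and every estimator $\hat g$ from $S_k$ at time $t$,*

$$\|\hat g-g\|_t^2\le\inf_{f\in S_k}\|f-g\|_t^2+C\sigma\Big(G_t(S_k)+(1+R)\sqrt{u+\log k+\log\log(3+R)}\Big)+2\sigma^2,$$

*where $R=R_t(S_k)$.*

This gives a rule for the growth of any bounded sieve. Suppose that the members of $S_k$ are bounded by $b_k\ge1$ and vanish outside an interval $I$, which may be the whole line. Then $g$ can be replaced by $g1_I$ on both sides. Let $\mathcal J(t)$ be the time spent in $I$ up to $t$, and suppose that $\mathcal J(t)\to\infty$. If the index $k=k_t$, which may depend on the data, satisfies

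$$G_t(S_k)=o(\mathcal J(t)),\qquad b_k^2\big(\log k+\log\log\mathcal J(t)\big)=o(\mathcal J(t)),$$

then almost surely the squared error exceeds the squared approximation error by $o(\mathcal J(t))$. Both conditions involve only observable quantities.

**Corollary 2.** *Assume* A1. *Let $S$ have envelope $F$, let $\tau$ be a stopping time with $\|F\|_\tau^2\le n$, and let $r>0$ satisfy $\sigma D_n(r)\le r^2$. Every measurable estimator $\hat g$ from $S$ at time $\tau$ satisfies*

$$\mathsf E\|\hat g-g\|_\tau^2\le 3\inf_{f\in S}\mathsf E\|f-g\|_\tau^2+Cr^2 .$$

For example, let $S$ consist of the nonincreasing step functions bounded by 1, with rational values and jump points. Take $F=1$ and $\tau=n=T$. Then $H_T(s)\le C\sqrt T/s$ ([20], Theorem 2.7.5). Hence for every nonincreasing $g$ bounded by 1, and every $T\ge\sigma^2$,

$$\mathsf E\,\frac1T\int_0^T(\hat g-g)^2(x_s)\,ds\le C\Big(\frac{\sigma^2}{T}\Big)^{2/3}.$$

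One constant serves for the positive recurrent, null recurrent and transient cases.

The theorems fail for functions of both time and position. To see this, take $x=w$, $t\le1-e^{-n}$, and

$$f_v(t,x)=(1-t)^{-1/2}\tanh\big((v-x)/\sqrt{1-t}\big).$$

The family is increasing in $v$ and has an envelope of squared norm $n$. Its covering numbers at radius $\epsilon\sqrt n$ are therefore $O(\epsilon^{-2})$, and its width is at most $C\sqrt n$. By Itô's formula, $M(f_v)$ is a pathwise functional, continuous in $v$. Given $w_1=v$, the path has drift $(v-w_t)/(1-t)$. So $\mathsf E M(f_{w_1})=n\,\mathsf E[\xi\tanh\xi]$, with $\xi$ standard normal, and this is of order $n$.

## 3. PROOF OF THE THEOREMS

It is enough to treat Brownian motion. Let $\theta(x)=\int_{x_0}^x\exp\{-2\sigma^{-2}\int_{x_0}^z g\}dz$. Then $\theta(x_t)$ is a time change of a standard Brownian motion $B$ started at 0. The substitution $\varphi=(f/\sigma\theta')\circ\theta^{-1}$ turns $M(f)$ into $\int\varphi(B)dB$ and $\|f\|^2$ into $\int\varphi(B)^2ds$. It preserves $G$, $R$ and $H_n$.

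Stop on leaving a compact interval, and set the functions equal to zero outside it. By monotone limits we may then exhaust both the state space and the class. So from now on **the process is $B$, and $S$ is a finite set of locally square integrable functions.**

Let $L_t$ be the local time, normalized so that $\|f\|_t^2=\int f^2L_t\,dx$. Let $T_c$ be the hitting time of $c$, and $\zeta(a,b)=T_a\wedge T_b$. Write $\Lambda_c$ for $L_{T_c}$ multiplied by the indicator of the interval between 0 and $c$.

For a bounded function $z$ of bounded support, and a white noise $d\beta$ on the line, put

$$\Gamma(S,z)=\mathsf E\max_{f\in S}\Big|\int fz\,d\beta\Big|.$$

Then $G_t(S)=\Gamma(S,\sqrt{L_t})$. Call a seminorm $q$ *monotone* if $|z|\le|z'|$ implies $q(z)\le q(z')$. Such a seminorm satisfies $q(\sqrt{L+L'})\le q(\sqrt L)+q(\sqrt{L'})$. By F4 below, $\Gamma(S,\cdot)$ is one.

We use five classical facts. For F1–F3 see [17] and [22], and for F4 see [11].

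**F1** (Ray–Knight). If $B$ starts at $c<b$, then $L^{b-x}_{T_b}=|Z_x|^2$ for $0\le x\le b-c$, where $Z$ is a planar Brownian motion started at 0. For larger $x$ this process continues as a squared Bessel process of dimension 0. Tanaka's formula gives

$$M_{T_b}(f1_{[c,b]})=-\int_0^{b-c}f(b-x)\,Z_x\cdot dZ_x,\qquad M_{T_b}(f1_{(-\infty,c)})=-\frac12\int_{b-c}^\infty f(b-x)\,d_xL_{T_b}^{b-x}. \tag{3.1}$$

**F2** (Williams). Let a three-dimensional Bessel process, with its origin placed at $a$, run from $a$ until it hits $b$. Its local time is $|Z^\circ|^2$, where $Z^\circ$ is a planar Brownian bridge on $[a,b]$. Brownian motion started in $(a,b)$, conditioned to reach a higher level $c\le b$ before $a$ and stopped there, has the law of a segment of this path.

**F3.** For a continuous local martingale $N$ started at 0, at any finite stopping time, $\mathsf P(|N|\ge\lambda r,\ \langle N\rangle\le r^2)\le2e^{-\lambda^2/2}$.

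**F4.** Decreasing the covariance of a centered Gaussian vector makes each of its seminorms stochastically smaller (Anderson's inequality). The maximum modulus of centered Gaussian variables with variances at most $r^2$ exceeds its mean by $\lambda r$ with probability at most $e^{-\lambda^2/2}$. That mean is bounded by a constant times $r$ plus a constant times Dudley's entropy integral.

**F5.** Decreasing events of the process $|Z|$ are positively correlated. Indeed $|Z|$ is a stochastically monotone Markov process. Its values at finitely many times are thus increasing functions of independent variables, and so are associated [5]. Path events follow by approximation.

Two observations will be used more than once. First, if $\zeta=\zeta(-y,y)$ and $v=\int f^2(y-|x|)_+dx$, then

$$\mathsf P\big(\|f\|_\zeta^2\ge v/40\big)\ge 2/5. \tag{3.2}$$

To see this, suppose that $[0,y]$ carries at least half of $v$. By F1, $\mathsf P(\Lambda_y^x<(y-x)/10)\le1/20$ for $0\le x<y$. With probability at least $9/10$, the points where this happens carry at most half the weight of $[0,y]$. Finally, $\zeta=T_y$ with probability $1/2$.

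Second, let $\Phi$ be an increasing functional on bounded nonnegative functions on $[-y,y]$, continuous for the uniform norm, with $\Phi(0)=0$. For each $u>0$ there are $-y\le a<0<b\le y$ such that

$$\mathsf P(\Phi(\Lambda_c)\le1)\ge e^{-u}\qquad(c=a,b), \tag{3.3}$$

$$\mathsf P\big(\Phi(L_t)\le1\text{ for some }t\text{ with }\zeta(a,b)<t\le\zeta(-y,y)\big)\le2e^{-u}. \tag{3.4}$$

Indeed, $\Lambda_c$ is increasing and left continuous in $c>0$, so there is a largest $b\le y$ satisfying (3.3). Suppose $b<y$. Since $B$ exceeds $b$ immediately after $T_b$, the occurrence of $\Phi(L_t)\le1$ for some $t>T_b$ implies that $\Phi(\Lambda_c)\le1$ for some $c>b$. This has probability at most $e^{-u}$. Choose $a$ in the same way.

The main tool is the following lemma.

**Lemma 1.** *Let $a<0<b$, $u\ge1$ and $r,\gamma>0$. For each $f\in S$, let $q_f$ be a monotone seminorm on the bounded measurable functions on $[a,b]$, with $q_f(z)^2\ge\int f^2z^2dx$. Suppose that*

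(i) $\mathsf P(q_f(\sqrt{\Lambda_c})\le r)\ge e^{-u}$ *for every $f\in S$ and $c=a,b$;*

(ii) $\Gamma(\{f\in S:q_f(z)\le7r\},z)\le\gamma$ *for every $z$.*

*Then*

$$\mathsf P\big(\text{for some }t\le\zeta(a,b),\ f\in S:\ q_f(\sqrt{L_t})\le r,\ \ |M_t(f)|\ge2\gamma+127r\sqrt u\,\big)\le e^{-u}.$$

The next two lemmas are needed for the lower bound in Theorem 2 and for Theorem 3, respectively. In both, $Z$ is a planar Brownian motion started at 0, and the functions are square integrable with bounded support in $[0,\infty)$.

**Lemma 2.** $\displaystyle \mathsf E\,\Gamma(S,|Z|)\le C\,\mathsf E\max_{f\in S}\Big|\int f\,Z\cdot dZ\Big|$.

**Lemma 3.** *If $u\ge1$ and $\mathsf P\big(\int f^2\min(|Z_x|^2,x)\,dx\le r^2\big)\ge e^{-u}$, then*

$$\mathsf P\Big(\int f^2|Z_x|^2dx\le129\,r^2\Big)\ge e^{-Cu}.$$

We postpone the proofs of the lemmas and derive the results of Section 2.

**Proof of Theorem 1.** For $u<1$ there is nothing to prove. For every $f$, take $q_f$ to be

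$$q(z)=\max\Big\{\max_{h\in S}\Big(\int h^2z^2\Big)^{1/2},\ \frac\rho\gamma\,\Gamma(S,z)\Big\}.$$

The conditions $G_t\le\gamma$ and $R_t\le\rho$ say that $q(\sqrt{L_t})\le\rho$. Fix $y$, and choose $a,b$ for the functional $\Phi(L)=q(\sqrt L)/\rho$. By (3.3), hypothesis (i) holds with $r=\rho$. Hypothesis (ii) holds with $7\gamma$ in place of $\gamma$. Lemma 1 and (3.4) give the theorem for $t\le\zeta(-y,y)$. Let $y\to\infty$. ∎

**Proof of Theorem 2.** Write $M^*_t=\sup_{s\le t}M_s(S)$ and $G_t=G_t(S)$. Both are continuous and nondecreasing. Restart $B$ when $M^*$ first exceeds $\lambda$. Since $R_t\le\sqrt{\pi/2}\,G_t$, Theorem 1 gives, for small $\epsilon$,

$$\mathsf P(M_\tau^*>2\lambda,\ G_\tau\le\epsilon\lambda)\le3e^{-c/\epsilon^2}\,\mathsf P(M^*_\tau>\lambda).$$

The upper bound follows from Burkholder's good-$\lambda$ lemma ([2], Lemma 7.1).

For the lower bound it suffices to show that

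$$\mathsf E\,G_{\tau_1}\le C,\qquad\text{where }\tau_1=\inf\{t:M_t^*>1\}. \tag{3.5}$$

Indeed, restart $B$ when $G$ first exceeds $\lambda$, and apply (3.5) to the class $S/(2\epsilon\lambda)$. Subadditivity of the width and Markov's inequality give

$$\mathsf P(G_\tau>2\lambda,\ M_\tau^*\le\epsilon\lambda)\le C\epsilon\,\mathsf P(G_\tau>\lambda),$$

and Burkholder's lemma applies again.

To prove (3.5), assume that some member of $S$ is not zero almost everywhere. Let $\kappa$ be a large universal constant, to be fixed below. The function

$$y\mapsto\max_\pm\ \mathsf E\,\Gamma(S,\sqrt{\Lambda_{\pm y}})$$

increases continuously from 0 to $\infty$. Choose $y$ where it equals $\kappa$, and put $\zeta=\zeta(-y,y)$. Since $L_\zeta\le\Lambda_y+\Lambda_{-y}$, we have $\mathsf EG_\zeta\le2\kappa$. We claim that

$$\mathsf P(M_\zeta^*>2)\ge c. \tag{3.6}$$

Suppose first that $\int f^2(y-|x|)_+dx\ge\kappa$ for some $f\in S$. By (3.2), the bracket of $M(f)$ reaches $\kappa/40$ by time $\zeta$ with probability at least $2/5$. A Brownian motion stays in $[-2,2]$ for a time $\kappa/40$ with probability less than $1/5$ if $\kappa$ is large. So (3.6) holds.

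Suppose instead that all these integrals are less than $\kappa$. By symmetry, let the maximum above be attained at $+y$. Apply (3.1), Lemma 2 and the Paley–Zygmund inequality. The last is available because the first and second moments of the norm of a Gaussian chaos of degree two are equivalent [4]. With probability at least $c$ there is then an $\hat f\in S$, determined by $\Lambda_y$, with

$$|M_{T_y}(\hat f1_{[0,y]})|\ge c\kappa .$$

After halving this probability, we may also require that $\ell=L^0_{T_y}\le Cy$.

Condition on $\Lambda_y$. The local time below 0 is a squared Bessel process of dimension 0 started at $\ell$. It dies before level $-y$, in which case $\zeta=T_y$, with probability $e^{-\ell/2y}\ge c$. Given that it does, its mean at $x\in(-y,0)$ is $\ell(1-|x|/y)^2\le C(y-|x|)$. By Markov's inequality, (3.1) and F3, with conditional probability at least $c$ we have both $\zeta=T_y$ and

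$$|M_{T_y}(\hat f1_{(-\infty,0)})|\le C\sqrt\kappa .$$

None of these constants depends on $\kappa$. Fixing $\kappa$ so that also $c\kappa-C\sqrt\kappa>2$ proves (3.6).

Now repeat the construction from the position $B_\zeta$, and so on. Given the past, each stage adds at most $2\kappa$ to $G$ in the mean. By (3.6), it also has probability at least $c$ of forcing $M^*>1$. Hence $\mathsf EG_{\tau_1}\le2\kappa/c$. ∎

**Proof of Theorem 3.** We may assume that $D=D_n(r)$ is finite and that $F$ is not zero almost everywhere. Choose $y$ so that $K(x)=(y-|x|)_+$ satisfies $\int F^2K\,dx=n$. We first bound the supremum $X$ of $|M_t(f)|$ over the pairs $(t,f)$ of the theorem which have $t\le\zeta(-y,y)$.

Divide $S$ into at most $e^{H_n(r)}$ cells, each within distance $r$ in $L_2(K\,dx)$ of a center belonging to $S$. Fix a cell, with center $f_0$, and put

$$\Phi(L)=\frac1{4r^2}\int f_0^2\min(L,K)\,dx .$$

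If $f$ is in the cell and $\|f\|_t\le r$, the triangle inequality gives $\Phi(L_t)\le1$. For $u\ge1$, choose $a,b$ as in (3.3) and (3.4).

Since $K(b-x)\ge x$ on $[0,b]$, F1 and Lemma 3 show that

$$\mathsf P\Big(\int f_0^2\Lambda_b\le Cr^2\Big)\ge e^{-Cu}.$$

Also $\mathsf E\Lambda_b\le2K$. So for each $f$ in the cell, each of the events

$$\int(f-f_0)^2\Lambda_b\le4r^2,\qquad\int F^2\Lambda_b\le4n$$

has probability at least $1/2$. All three events are decreasing, and the same statements hold for $\Lambda_a$. Set

$$q_f(z)^2=\max\Big\{\int f^2z^2,\ \frac{r^2}n\int F^2z^2\Big\}.$$

By F5, hypothesis (i) holds on the cell with $C_1r$ and $C_1u$ in place of $r$ and $u$, for some $C_1\ge1$.

To check (ii), suppose that $q_f(z)\le7C_1r$. The measure $d\nu=z^2dx/(7C_1)^2$ then satisfies $\int F^2d\nu\le n$ and $\int f^2d\nu\le r^2$. Dudley's bound gives (ii) with $\gamma=CD$.

Apply Lemma 1 and (3.4) with $u=1+H_n(r)+v$, and sum over the cells. Since $r\sqrt u\le D(1+\sqrt v)$,

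$$\mathsf P\big(X>CD(1+\sqrt v)\big)\le3e^{-1-v}\qquad(v\ge0).$$

Thus $\mathsf EX^p\le C_pD^p$.

At time $\zeta(-y,y)$ begin a new stage from the current position, and continue in this way. Let $X_i$ be the analogue of $X$ for the increments during stage $i$. Let $E_i$ be the event that $\|F\|^2\le n$ when stage $i$ begins. The supremum of $|M_t(f)|$ in the theorem is at most $\sum_i1_{E_i}X_i$.

By (3.2), each stage adds at least $n/40$ to $\|F\|^2$ with conditional probability at least $2/5$. So $\mathsf P(E_i)\le Ce^{-ci}$. The moment bound for $X_i$ holds conditionally on the past, and Minkowski's inequality finishes the proof. ∎

**Proof of the corollaries.** By (1.2), an estimator from $S$ satisfies

$$\|\hat g-g\|_t^2\le\|f-g\|_t^2+2\sigma M_t(\hat g-f)+2\sigma^2\qquad(f\in S). \tag{3.7}$$

For Corollary 1, apply Theorem 1 to each $S_k$ and all integers $i,j\ge0$, with $\rho=2^j$, $\gamma=2^{i+j}$, and $u$ replaced by

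$$u+2+i+2\log(j+1)+2\log k .$$

The exceptional probabilities sum to less than $3e^{-u}$. Given $t$ and $k$ with $G_t(S_k)<\infty$, take the least $j$ with $\rho\ge R_t(S_k)$, and then the least $i$ with $\gamma\ge G_t(S_k)$. Use $\rho\sqrt i\le\gamma$, and insert the resulting bound for $M_t(S_k)$ in (3.7).

For Corollary 2, fix $f\in S$ and put

$$\Xi=\sup_{h\in S-f}\Big(2\sigma|M_\tau(h)|-\tfrac14\|h\|_\tau^2\Big).$$

From (3.7), $\|\hat g-g\|_\tau^2\le3\|f-g\|_\tau^2+2\Xi+4\sigma^2$. Also $\sigma\le r$, because $D_n(r)\ge r$.

Let $Y_j$ be the supremum of $2\sigma|M_\tau(h)|$ over $h\in S-f$ with $\|h\|_\tau\le2^jr$. Apply Theorem 3 with envelope $2F$ and with $4n$ in place of $n$. The entropy integral is unchanged, and it is concave, so $\mathsf EY_j^4\le C(2^jr^2)^4$. Now

$$\Xi\le Y_0+\sum_{j\ge1}(Y_j-4^{j-2}r^2)_+ .$$

Since $(x-s)_+\le x^4/s^3$ for $x,s>0$, we obtain $\mathsf E\Xi\le Cr^2$. ∎

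We now prove the three lemmas.

**Proof of Lemma 1.** We extend the stopped path at both ends until it becomes a complete crossing of an interval, whose local time is the square of a Gaussian process. We then compare it with a second crossing. The use of a second sample goes back to Vapnik and Chervonenkis [21], and the final rotation is the usual decoupling device for Gaussian chaos [4].

Let $Z^-$ and $Z^+$ be independent planar Brownian motions, run from $a$ to 0 and from $b$ to 0 respectively. The bridge $Z^\circ$ is this pair conditioned to agree at 0, so it has the smaller covariance. By (i), F1 and Anderson's inequality,

$$\mathsf P(q_f(|Z^\circ|)\le2r)\ge e^{-2u}.$$

By F2 and its mirror image, the local time $L$ of any of the conditioned passages described there satisfies

$$\mathsf P\big(q_f(\sqrt L)\le2r\big)\ge e^{-2u}\qquad(f\in S). \tag{3.8}$$

Put $s=2\gamma+127r\sqrt u$. Suppose, for a contradiction, that the event in the lemma has probability greater than $e^{-u}$.

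*Step 1: extend forward.* Stop at the first time the event occurs, and select a function $\hat f$ for which it does. Let the path continue until $\zeta=\zeta(a,b)$. Conditioning on the side of exit and using (3.8), we see that the added piece has $q_{\hat f}(\sqrt L)\le2r$ with conditional probability at least $e^{-2u}$. By F3, the probability that this happens while its contribution to $M(\hat f)$ exceeds $8r\sqrt u$ in modulus is at most $2e^{-8u}\le e^{-2u}/2$.

Hence, with probability at least $e^{-3u}/2$, some $f\in S$ satisfies

$$q_f(\sqrt{L_\zeta})\le3r,\qquad|M_\zeta(f)|\ge s-8r\sqrt u. \tag{3.9}$$

Put $\eta=e^{-3u}/8$. By symmetry we may assume that (3.9) and $\zeta=T_b$ occur together with probability at least $2\eta$.

Let $a'=a+\eta(b-a)$. The probability that the path visits $(a,a']$ and then exits at $b$ is at most $\eta$. So $a'<0$, and with probability at least $\eta$ the passage from 0 to $b$ stays above $a'$ and satisfies (3.9) for some $f$. From here on, restrict all functions and local times to $[a',b]$.

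*Step 2: extend backward.* Consider an unconditioned Brownian passage from $a'$ to $c$, where $c$ is 0 or $b$. It avoids $a$ with probability at least $\eta$. By (3.8) and F3, for each fixed $f$,

$$\mathsf P\big(q_f(\sqrt L)\le2r,\ |M(f)|\le10r\sqrt u\big)\ge\eta e^{-2u}-2e^{-25u/2}\ge e^{-5u}/16. \tag{3.10}$$

Put an independent passage from $a'$ to 0 in front of the passage from 0 to $b$. By the strong Markov property, the result is a Brownian passage from $a'$ to $b$. Write $L,M$ for its local time and stochastic integral. Write $L',M'$ for those of another, independent, passage from $a'$ to $b$.

The function found in Step 1 depends only on the passage from 0 to $b$. So (3.10) applies to it for both new passages. With probability at least $\eta(e^{-5u}/16)^2\ge e^{-21u}$, some $f\in S$ therefore satisfies

$$q_f(\sqrt{L+L'})\le7r,\qquad|M(f)-M'(f)|\ge s-28r\sqrt u=2\gamma+99r\sqrt u. \tag{3.11}$$

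*Step 3: rotate.* Measure position downward from $b$. By F1, $L=|Z|^2$ and $L'=|Z'|^2$ for independent planar Brownian motions $Z,Z'$. The processes $Y=(Z+Z')/\sqrt2$ and $Y'=(Z-Z')/\sqrt2$ are again independent planar Brownian motions, and $|Y|^2+|Y'|^2=L+L'$. By (3.1),

$$M'(f)-M(f)=\int f\,Y\cdot dY'+\int f\,Y'\cdot dY .$$

A function satisfying (3.11) belongs to $\{f:q_f(|Y|)\le7r\}$, a class determined by $Y$. Given $Y$, the first integral is a centered Gaussian process on this class. Its variances are at most $49r^2$, and by (ii) its expected maximum modulus is at most $\gamma$. By F4, that maximum exceeds $\gamma+49r\sqrt u$ with probability at most $e^{-49u/2}$.

The second integral is treated in the same way, given $Y'$. So (3.11) has probability at most $2e^{-49u/2}<e^{-21u}$, a contradiction. ∎

**Proof of Lemma 2.** Put $V_s=e^{-s/2}Z_{e^s}$, a stationary planar Ornstein–Uhlenbeck process, and $h(s)=e^sf(e^s)$. Both sides of the lemma are continuous in the functions $h\in L_2(ds)$, so we may take these smooth with compact support. With $\psi=h-h'$,

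$$\int f^2|Z|^2dx=\int h^2|V|^2ds,\qquad\int fZ\cdot dZ=\frac12\int\psi\,(|V|^2-2)\,ds .$$

For a process $Y$, write $[Y]=\max_{f\in S}|\int\psi Y\,ds|$. Let $U,U'$ and $U_j$ $(j\in\mathbb Z)$ be independent copies of one coordinate of $V$. Jensen's inequality and a rotation give

$$\mathsf E[\,|V|^2-2\,]\ge\mathsf E[U^2-1]\ge\tfrac12\mathsf E[U^2-U'^2]=\mathsf E[UU']. \tag{3.12}$$

The Cameron–Martin space of $U$ is the Sobolev space $H^1(\mathbb R)$. In particular, the variance of $\int\psi U$ is equivalent to $\|\psi\|_{-1}^2$, the squared norm in $H^{-1}$.

Let $\chi_j(s)=(1-|s-j|)_+$. Let $\tilde\chi_j$ be the piecewise linear cutoff which is 1 on $[j-1,j+1]$ and 0 outside $[j-2,j+2]$. Let $\xi_j$ be independent standard normal variables, independent of everything else.

Restrict $j$ to one residue class modulo 4. The maps $(m_j)\mapsto\sum m_j\chi_j$ and $(u_j)\mapsto\sum\tilde\chi_ju_j$ are bounded into $H^1$, from $\ell_2$ and from $\ell_2(H^1)$ respectively. So the covariances of $\sum\xi_j\chi_j$ and $\sum\tilde\chi_jU_j$ are at most a constant times that of $U$. The product of these two processes is $\sum\xi_j\chi_jU_j$. Apply F4 to each factor in turn, and add the four residue classes. This gives

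$$\mathsf E\,\Theta(\xi)\le C\,\mathsf E[UU'],\qquad\text{where }\ \Theta(m)=\mathsf E\Big[\sum_jm_j\chi_jU_j\Big]. \tag{3.13}$$

By F4, $\Theta$ is a monotone seminorm on sequences.

Next, for $\phi\in L_2[k,k+1]$ let $v(s)=\int_{-\infty}^se^{-(s-t)}\phi(t)\,dt$. Then $v+v'=\phi$, so

$$\int h\phi=\int\psi v=\sum_j\int(\psi\chi_j)(\tilde\chi_jv).$$

Moreover $\|\tilde\chi_jv\|_{H^1}\le Ce^{-|j-k|}\|\phi\|_{L_2}$. It follows that, for every smooth compactly supported $h$,

$$\int_k^{k+1}h^2\le C\sum_je^{-|j-k|}\|\psi\chi_j\|_{-1}^2 .$$

With $m_k=\max_{[k,k+1]}|V|$, we obtain

$$\int h^2|V|^2\le C\sum_ie^{-|i|}\sum_jm_{j+i}^2\|\psi\chi_j\|^2_{-1}.$$

By F4, $\Gamma(S,|Z|)\le C\sum_ie^{-|i|/2}\Theta(m_{\cdot+i})$. By stationarity, $\mathsf E\Gamma(S,|Z|)\le C\,\mathsf E\Theta(m)$.

Finally, write $V_s=\int_{-\infty}^se^{-(s-t)/2}d\beta_t$ for a planar Brownian motion $\beta$, and put $\omega_k=\max_{t\in[k,k+1]}|\beta_t-\beta_k|$. Integration by parts gives $m_k\le C\sum_{i\ge0}e^{-i/2}\omega_{k-i}$. The $\omega_k$ are independent, and each is stochastically smaller than $C(1+|\xi_k|)$. Therefore

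$$\mathsf E\Theta(m)\le C\,\mathsf E\Theta(\omega)\le C\big(\Theta(1)+\mathsf E\Theta(\xi)\big)\le C\,\mathsf E\Theta(\xi),$$

where the last step is Jensen's inequality applied to $(|\xi_k|)$. Combine this with (3.13) and (3.12). ∎

**Proof of Lemma 3.** Multiplying $f$ by a constant, assume that $r^2=u$. For $k\in\mathbb Z$ put

$$I_k=[2^k,2^{k+1}],\qquad a_k=\int_{I_k}f^2x\,dx,\qquad X_k=\int_{I_k}f^2\min(|Z_x|^2,x)\,dx .$$

Condition on the past of $Z$ at time $2^{k-1}$. For $x\in I_k$, each coordinate of $Z_x$ has conditional variance at least $x/2$. By Anderson's inequality, $|Z_x|^2\ge x/2$ with conditional probability at least $e^{-1/2}>1/2$. So $X_k$ lies in $[0,a_k]$ and has conditional mean at least $a_k/4$. By convexity, the conditional mean of $e^{-X_k}$ is at most

$$1-\tfrac14(1-e^{-a_k})\le\exp\{-\min(1,a_k)/8\}.$$

Iterate this over the even $k$, and separately over the odd $k$. The hypothesis gives $\mathsf E\exp(-\sum X_k)\ge e^{-2u}$, and we conclude that

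$$\sum_k\min(1,a_k)\le32u .$$

Call $I_k$ heavy if $a_k>1$, and light otherwise. There are at most $32u$ heavy intervals. Consider the following decreasing events.

1. The event $\sum X_k\le u$. It has probability at least $e^{-u}$.
2. For each heavy interval, the event that $|Z_x|^2\le x$ throughout it. By scaling, its probability is a universal constant $c>0$.
3. The event that the integral of $f^2|Z|^2$ over the light intervals is at most $128u$. This integral has mean at most $64u$, so the event has probability at least $1/2$.

By F5, they all occur with probability at least $\frac12e^{-u}c^{32u}\ge e^{-Cu}$. When they do, $\int f^2|Z|^2dx\le129u$. ∎

## REFERENCES

[1] M.T. Barlow – M. Yor, Semi-martingale inequalities via the Garsia–Rodemich–Rumsey lemma, and applications to local times, *J. Funct. Anal.*, 49 (1982), 198-229.

[2] D.L. Burkholder, Distribution function inequalities for martingales, *Ann. Probab.*, 1 (1973), 19-42.

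[3] F. Chen – J. Qian – A. Rakhlin – N. Zhivotovskiy, Self-normalized martingales and uniform regret bounds for linear regression, arXiv:2605.01628 (2026).

[4] V.H. de la Peña – E. Giné, *Decoupling: from dependence to independence*, Springer, New York, 1999.

[5] J.D. Esary – F. Proschan – D.W. Walkup, Association of random variables, with applications, *Ann. Math. Statist.*, 38 (1967), 1466-1474.

[6] D.J.H. Garling, Brownian motion and UMD-spaces, in *Probability and Banach spaces*, Lecture Notes in Math. 1221, Springer, 1986, 36-49.

[7] S. van de Geer, Estimating a regression function, *Ann. Statist.*, 18 (1990), 907-924.

[8] S. Geman, An application of the method of sieves: functional estimator for the drift of a diffusion, *Colloquia Math. Soc. János Bolyai*, 32, Nonparametric Statistical Inference, Budapest, 1980.

[9] S. Geman – C.-R. Hwang, Nonparametric maximum likelihood estimation by the method of sieves, *Ann. Statist.*, 10 (1982), 401-414.

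[10] U. Grenander, *Abstract inference*, Wiley, New York, 1981 (the origin of the method of sieves).

[11] E. Giné – R. Nickl, *Mathematical foundations of infinite-dimensional statistical models* (Chapter 2), Cambridge University Press, 2016.

[12] D. Loukianova – O. Loukianov, Uniform deterministic equivalent of additive functionals and non-parametric drift estimation for one-dimensional recurrent diffusions, arXiv:0808.3069 (2008).

[13] Yu. Mishura, Standard maximum likelihood drift parameter estimator in the homogeneous diffusion model is always strongly consistent, arXiv:1306.1296 (2013).

[14] J. van Neerven – M. Veraar – L. Weis, Stochastic integration in UMD Banach spaces, *Ann. Probab.*, 35 (2007), 1438-1478.

[15] Y. Nishiyama, A maximal inequality for continuous martingales and M-estimation in a Gaussian white noise model, *Ann. Statist.*, 27 (1999), 675-696.

[16] A. Rakhlin – K. Sridharan – A. Tewari, Sequential complexities and uniform martingale laws of large numbers, *Probab. Theory Related Fields*, 161 (2015), 111-153.

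[17] D. Revuz – M. Yor, *Continuous martingales and Brownian motion*, 3rd ed., Springer, Berlin, 1999.

[18] V. Spokoiny, Adaptive drift estimation for nonparametric diffusion model, *Ann. Statist.*, 28 (2000), 815-836.

[19] A. van der Vaart – H. van Zanten, Donsker theorems for diffusions: necessary and sufficient conditions, *Ann. Probab.*, 33 (2005), 1422-1451.

[20] A. van der Vaart – J. Wellner, *Weak convergence and empirical processes*, Springer, New York, 1996.

[21] V.N. Vapnik – A.Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.*, 16 (1971), 264-280.

[22] D. Williams, Path decomposition and continuity of local time for one-dimensional diffusions, I, *Proc. London Math. Soc.*, 28 (1974), 738-768.
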